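\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\coS}{\langle{\mathcal S}\rangle}

\begin{document}
\title{MaxWeight-($\alpha$,$g$) when Queues Report Only at Service:\\ $\alpha$-Fairness is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single-hop switched network whose scheduler learns the size of a non-empty queue only when it serves that queue. The scheduler applies Walton's MaxWeight-$(\alpha,g)$ policy to the latest reports $X_j$, so its mean schedule solves
\[
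\text{maximize}\quad \sum_{j} g(s_j)X_j^\alpha\qquad\text{over}\quad s\in\coS .
\]
With exact queue sizes, every concave $g$ is throughput optimal. With reports, the family $g'(s)=s^{-\beta}$ has a sharp transition at the $\alpha$-fair policy, $\beta=\alpha$. For $\beta>\alpha$ the policy is throughput optimal in every network, even if a queue stays silent until its whole reported backlog has been served. The same holds for $\beta=\alpha$ once a constant, independent of the traffic, is added to the reports. For $\beta<\alpha$, which includes MaxWeight, networks of $n$ queues can be unstable at loads of order $1/n$. For proportional fairness with unit service rates, we also bound the mean backlog by $O(n/(1-\lambda))$ at load $\lambda$. We show that a report $X$ can safely be kept for $\theta X$ services if $\theta<2$, but not if $\theta>2$.
\end{abstract}

\section{Introduction}
In a switched network, only certain combinations of queues can be served together. The MaxWeight policy of Tassiulas and Ephremides \cite{TaEp92} stabilizes such a network whenever this is possible. It does not need the arrival rates, but it does need the queue sizes.

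Often the queues and the scheduler are in different places. On an uplink, for example, a terminal can attach its backlog to a packet that it has been allowed to send. The scheduler then hears from the queues that it serves. A queue whose last report was small gets little service, and so has little opportunity to correct that report. We ask which of the policies introduced by Walton \cite{Wa13} remain throughput optimal under this feedback.

\subsubsection*{MaxWeight-$(\alpha,g)$}
Given queue sizes $Q_j$, Walton's policy draws a schedule whose mean $s$ maximizes $\sum_j g_j(s_j)Q_j^\alpha$, where the $g_j$ are concave and increasing. For $g_j'(s)=s^{-\beta}$, it is MaxWeight-$\alpha$ when $\beta=0$ and the $\alpha$-fair allocation of Mo and Walrand \cite{MoWa00} when $\beta=\alpha$. A feature of \cite{Wa13} is that the two exponents can be chosen separately, and stability does not depend on the choice. We will see that, with reports in place of queue sizes, stability is decided by which exponent is larger.

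\subsubsection*{Reports}
Two reporting rules are natural. Under \emph{piggybacking}, a queue reports whenever it is served. Under \emph{gating}, it reports only when all the jobs counted in its previous report have left. In both cases an empty queue announces its first arrivals. Under either rule, the error in a report can be as large as the total backlog.

A rough calculation suggests the answer. Suppose a gated queue with arrival rate $\bar a$ reports $x$ and is then served at rate $s$. Its next report is about $x'=\bar a x/s$. Meanwhile, its marginal weight in the optimization is
\[
x^\alpha s^{-\beta}=x^{\alpha-\beta}\,(x'/\bar a)^{\beta}.
\]
When $\beta=\alpha$, this depends only on $x'$. So the $\alpha$-fair policy prices a queue according to the report that it has yet to make. When $\beta<\alpha$, a queue with a small report can grow very large while its marginal weight stays comparatively small.

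\subsubsection*{Contribution}
Theorem \ref{thm:stable} proves throughput optimality when $s^\alpha g_j'(s)$ is non-increasing, for every rule that reports at least as promptly as gating. In the boundary case a constant is added to the reports. Arrivals need only a finite mean.

Theorem \ref{thm:unstable} gives a network of $n$ queues on which every policy with $g_j'(s)=O(s^{-\beta})$, $\beta<\alpha$, is unstable at loads just above $4/(n-1)$, even under piggybacking. The order $1/n$ is sharp.

Theorem \ref{thm:pf} concerns proportional fairness. Under gating, its worst-case mean backlog has the best order that any fully informed policy can achieve. Its reports can be kept for almost twice as long as gating allows, and the factor two is sharp.

\section{Related work}
Stability of MaxWeight-$(\alpha,g)$ with exact queue sizes is due to Walton \cite{Wa13,Wa14}, who adapts the Lyapunov function of Bonald and Massouli\'e \cite{BoMa01}. Shneer and Stolyar \cite{ShSt18} allow more general weights and obtain moment bounds by a direct drift argument, again with exact queue sizes.

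MaxWeight is known to tolerate some staleness. Eryilmaz, Srikant and Perkins \cite{ESP05} treat delayed and infrequent updates; see also Kar, Luo and Sarkar \cite{KLS08}. \c{C}elik et al.\ \cite{CBWM11} hold a schedule for a time that is sublinear in the backlog, and Wang and Javidi \cite{WaJa15} allow a sublinear loss of weight. In these results the relative error is small when the backlog is large. That is not so here.

Adaptive batching \cite{ArBa03} does work with information whose age is of the order of the backlog. However, it inspects all queues together and clears one global batch before starting the next. Our queues report separately, at times determined by their own service, as in gated polling \cite{Ta86}. Other policies are designed to use coarse but current information, such as which queues are empty \cite{MGK20}. Max-min fairness, formally $\beta=\infty$, is a stable example in bandwidth sharing \cite{Br10}. We know of no earlier work that determines which backlog-weighted policies can be run on reports made at service.

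Our stability proof assigns a storage function to each queue, in the sense of Willems \cite{Wi72}. Wen and Arcak \cite{WeAr04} use this method for congestion control. When reports are exact, our function reduces to that of \cite{BoMa01,Wa13}, up to a shift. Our instability proof follows a growing cycle, a method that goes back to examples such as that of Rybko and Stolyar \cite{RySt92}. Bramson, D'Auria and Walton \cite{BDW19} show that MaxWeight can be unstable with exact information, but their networks are multihop.

\section{Structure}
Section \ref{sec:not} describes the network and the reporting rules. Section \ref{sec:pol} defines the policy and states the three theorems. Section \ref{sec:lya} constructs a Lyapunov function for one queue, and Section \ref{sec:pr} uses it to prove Theorem \ref{thm:stable}. Sections \ref{sec:inst} and \ref{sec:pf} prove Theorems \ref{thm:unstable} and \ref{thm:pf}. Two elementary inequalities are proved in the Appendix.

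\section{Queueing Network Notation}\label{sec:not}
The network is that of \cite{Wa13}. Queues are indexed by a finite set $\mJ$. The arrival vectors $a(t)\in\bZ_+^\mJ$ are i.i.d.\ with mean $\bar a\in(0,\infty)^\mJ$. The schedule set $\mS\subset\bZ_+^\mJ$ is finite and contains $\mathbf 0$, and its convex hull $\coS$ has non-empty interior. We write $M$ for the largest entry of any schedule. The \emph{load} is the least $\lambda$ with $\bar a\in\lambda\coS$. If $\sigma(t)$ is the schedule in slot $t$, then
\begin{equation}\label{lindley}
Q_j(t+1)=[Q_j(t)-\sigma_j(t+1)]_++a_j(t+1).
\end{equation}

Let $X_j(t)$ be the latest report of queue $j$, and let $Y_j(t)$ be the service offered to it since that report. If $j$ reports at the end of slot $t+1$, then $X_j(t+1)=Q_j(t+1)$ and $Y_j(t+1)=0$. Otherwise $X_j$ is unchanged and $Y_j$ increases by $\sigma_j(t+1)$. A \emph{reporting rule} selects the queues that report, as a possibly randomized function of the state $(Q,X,Y)(t)$, the schedule $\sigma(t+1)$ and the arrivals $a(t+1)$. The rule is
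\begin{itemize}
\item \emph{$\theta$-timely}, for $\theta\ge1$, if $j$ reports whenever $Y_j(t)+\sigma_j(t+1)\ge\lfloor\theta X_j(t)\rfloor$;
\item \emph{timely} if it is $1$-timely;
\item \emph{in-band} if $j$ reports only when $\sigma_j(t+1)\ge1$ or $X_j(t)=0$.
\end{itemize}
Gating and piggybacking are the two extremes among timely in-band rules. A queue with $X_j=0$ formally reports in every slot, which requires a message only when jobs arrive.

A state is \emph{exact} if $X=Q$ and $Y=0$. The state space consists of the states reachable from exact states. By induction, $X_j\le Q_j+Y_j$ in every state. Under a timely rule, either $Q_j=X_j=Y_j=0$ or
\begin{equation}\label{states}
0\le Y_j<X_j\le Q_j+Y_j .
\end{equation}
In particular, under a timely rule $X_j=0$ if and only if $Q_j=0$.

We call the chain $(Q,X,Y)$ \emph{positive recurrent} if some finite set has finite mean return time from every state. A policy is \emph{throughput optimal} if this holds whenever $\bar a$ is in the interior of $\coS$.

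\section{MaxWeight-($\alpha$,$g$) with Reports}\label{sec:pol}
Fix $\alpha>0$ and an \emph{offset} $K\ge0$. Let each $g_j:(0,\infty)\to\bR$ be concave and differentiable with $g_j'>0$, and put $g_j(0)=g_j(0+)\ge-\infty$. In each slot the policy draws a schedule from $\mS$ whose mean solves
\begin{equation}\label{policy}
\text{maximize}\quad\sum_{j:X_j>0}g_j(s_j)(X_j+K)^\alpha\qquad\text{over}\quad s\in\coS .
\end{equation}
The draw is independent of that slot's arrivals. Its distribution can be any function of the state that is consistent with \eqref{policy}. As in the fluid model of \cite{Wa13}, we optimize over all of $\coS$, and unused service is lost through \eqref{lindley}.

\begin{theorem}\label{thm:stable}
There is a constant $K_0=K_0(\alpha,M)$ with the following property. Suppose that each $s^\alpha g_j'(s)$ is non-increasing on $(0,M]$. Suppose also that either $K\ge K_0$, or $s^\alpha g_j'(s)\to\infty$ as $s\to0$ for every $j$. Then the policy \eqref{policy} is throughput optimal under every timely reporting rule.
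\end{theorem}

For the converse, take $n=2m+1$ queues, indexed modulo $n$. With $e_j$ the unit vectors and $\mathbf 1$ the all-ones vector, let
\begin{equation}\label{ring}
\mS_n=\{\mathbf 0,\mathbf 1,u^1,\dots,u^n\},\qquad u^k=e_{k-1}+2e_k+2e_{k+1}.
\end{equation}
The $u^k$ are linearly independent, because $1+2z+2z^2$ has no root on the unit circle, and they sum to $5\cdot\mathbf 1$. So for $0<\lambda<1$, the vector $\lambda\mathbf 1$ is a convex combination of all the schedules with positive weights, and lies in the interior of $\langle\mS_n\rangle$. For $n\ge5$ its load is $\lambda$.

\begin{theorem}\label{thm:unstable}
Let $n\ge11$ be odd and let $4/(n-1)<\lambda<1/2$. Give the network \eqref{ring} independent Poisson arrivals of mean $\lambda$ at each queue. Suppose that, for some $\beta<\alpha$, each $g_j'(s)=O(s^{-\beta})$ as $s\to0$. Then for every offset, every timely in-band reporting rule and every initial state, $\|Q(t)\|_1\to\infty$ almost surely.
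\end{theorem}

\begin{corollary}
Let $g_j'(s)=s^{-\beta}$ with $\beta\ge0$, and let reporting be timely and in-band. If $\beta>\alpha$, the policy is throughput optimal in every network, with no offset. If $\beta=\alpha$, it is throughput optimal in every network with offset $K_0$. If $\beta<\alpha$, there are networks of arbitrarily small load on which it is unstable for every offset.
\end{corollary}

\begin{remark}\label{rem:idle}
Under a timely rule, the policy serves at least one job whenever the network is non-empty. Otherwise, replacing the idle schedule by a useful one would increase the objective. So the chain is positive recurrent when $\|\bar a\|_1<1$, and in particular at loads below $1/(M|\mJ|)$. As $M=2$ in \eqref{ring}, the order $1/n$ in Theorem \ref{thm:unstable} is sharp.
\end{remark}

\begin{theorem}\label{thm:pf}
Consider proportional fairness: $\alpha=1$ and $g_j=\log$.

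\emph{(i)} Let $\mS\subset\{0,1\}^\mJ$, $1\le\theta<2$ and $K=1/(2-\theta)$. Suppose arrivals have finite variance and load $\lambda<1$. Under every $\theta$-timely rule the chain is positive recurrent, and
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\bE\|Q(t)\|_1\le\frac{2}{(2-\theta)(1-\lambda)}\sum_{j\in\mJ}\Big(3+\frac{2\,\bE a_j(1)^2}{\bar a_j}\Big).
\]

\emph{(ii)} Let $\mS=\{\mathbf 0,e_1,e_2\}$, $\theta>2$, $2/\theta<\lambda<1$ and $K\ge0$. There are bounded arrivals of load $\lambda$ and a $\theta$-timely rule for which the chain is not positive recurrent.
\end{theorem}

For gating with Poisson arrivals, (i) uses the weights $X_j+1$ and gives a mean backlog of at most $14|\mJ|/(1-\lambda)$. No bound of smaller order holds across all networks, even with exact information: $|\mJ|$ separate unit-rate servers with Poisson arrivals of mean $\lambda$ hold at least $\lambda^2|\mJ|/(2(1-\lambda))$ jobs on average.

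\section{Lyapunov function}\label{sec:lya}
In this section we consider one queue and omit its index. For $z\in\bR$ and $x>0$, define
\[
h(z)=z_+^\alpha,\qquad H(z)=\frac{z_+^{1+\alpha}}{1+\alpha},\qquad B(x,z)=\int_x^z\big(h(z)-h(r)\big)\,dr .
\]
The function $B(x,z)$ is non-negative and does not decrease as $z$ moves away from $x$.

The proof in \cite{Wa13} assigns the value $H(q)$ to a queue of size $q$. We instead write $q$ as a mixture of the report $x$ and an extrapolated size $z$, and average $H$ over the two. For $0<v\le1$ and $q\in\bR$, let
\begin{equation}\label{F}
F(x,v,q)=(1-v)H(x)+vH(z),\qquad z=x+\frac{q-x}{v}.
\end{equation}
Then $q=(1-v)x+vz$, and $F$ is convex in $q$. Jensen's inequality and differentiation give
\begin{equation}\label{Fprops}
F\ge H(q),\qquad F(x,v,x)=H(x),\qquad \partial_qF=h(z),\qquad \partial_vF=-B(x,z).
\end{equation}
By the first two properties, a new report never increases $F$. We will let $v$ increase as the report is used up. The resulting decrease in $F$ pays for the error in the report, through the following inequality.

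\begin{lemma}\label{lem:rect}
There is $\xi=\xi(\alpha)\in(0,1)$ such that, for all $x,w>0$ and $z\in\bR$,
\[
\big(h(z)-h(w)\big)(w-x)\le\xi\,B\big(x,\,x+\xi(z-x)\big).
\]
\end{lemma}

The proof is in the Appendix. We set $K_0=M/(1-\xi)^2$ and $K^*=\max\{K,K_0\}$. For a queue in state $(Q,X,Y)$ that is about to be offered $\sigma$ units of service, we put
\begin{equation}\label{coords}
x=X+K^*,\quad q=Q+K^*,\quad v=1-\xi+\frac{\xi Y}{x},\quad v'=v+\frac{\xi\sigma}{x}.
\end{equation}
Under a timely rule, $Y+\sigma\le X+M\le x$. Also $v'-v\le(1-\xi)^2\le(1-\xi)v'$. Hence
\begin{equation}\label{vbounds}
1-\xi\le v\le v'\le1,\qquad v/v'\ge\xi .
\end{equation}

\begin{proposition}[Drift of one queue]\label{prop:drift}
Let $\sigma\in\{0,\dots,M\}$ have mean $s>0$. Let $A\in[0,R]$ have mean at most $\bar a$, and let $\rho>\bar a$. Then, with $z$ as in \eqref{F},
\[
\bE F(x,v',q-\sigma+A)-F(x,v,q)\le\Big(\frac{x\rho}{s}\Big)^{\alpha}(\rho-s)-\frac{\rho-\bar a}{2}\,h(z)+C_R ,
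\]
where $C_R$ depends on neither the state nor $s$.
\end{proposition}

\begin{proof}
Let $\tilde q=q-\sigma+A$, $\tilde z=z+(A-\sigma)/v$ and $w=x\rho/s$. We first change $q$. By convexity,
\[
F(x,v,\tilde q)-F(x,v,q)\le h(\tilde z)(A-\sigma).
\]
We next change $v$. By \eqref{Fprops}, \eqref{vbounds} and Lemma \ref{lem:rect},
\begin{align*}
F(x,v',\tilde q)-F(x,v,\tilde q)&=-\int_v^{v'}B\Big(x,\,x+\frac vr(\tilde z-x)\Big)dr\\
&\le-\frac{\xi\sigma}{x}B\big(x,\,x+\xi(\tilde z-x)\big)\\
&\le-\sigma\big(h(\tilde z)-h(w)\big)\Big(\frac\rho s-1\Big).
\end{align*}
The two bounds add to $h(\tilde z)(A-\sigma\rho/s)+\sigma h(w)(\rho/s-1)$. The mean of this is at most
\[
\bar a\,h\Big(z+\frac{R}{1-\xi}\Big)-\rho\,h\Big(z-\frac{M}{1-\xi}\Big)+h(w)(\rho-s).
\]
The first two terms together are $(\bar a-\rho+o(1))h(z)$ as $z\to\infty$, and they are bounded when $z$ is bounded above.
\end{proof}

The next lemma compares the first term in Proposition \ref{prop:drift} with the gradient of the objective \eqref{policy}. This is where the hypothesis on $g$ is needed. The proof is in the Appendix.

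\begin{lemma}\label{lem:price}
Assume the hypotheses of Theorem \ref{thm:stable}, and let $0<\rho<\rho^+\le M$. There are $c,C>0$ such that, for all integers $X\ge1$ and all $s\in(0,M]$, with $x=X+K^*$,
\[
g'(\rho)\Big(\frac{x\rho}{s}\Big)^\alpha(\rho-s)\le(X+K)^\alpha g'(s)(\rho^+-s)-c\,x^\alpha+C .
\]
\end{lemma}

\section{Proof of Positive Recurrence}\label{sec:pr}
\begin{proof}[Proof of Theorem \ref{thm:stable}]
Choose $\epsilon>0$ with $\rho^+=(1+2\epsilon)\bar a\in\coS$, and let $\rho=(1+\epsilon)\bar a$. In the coordinates \eqref{coords}, define
\[
L=\sum_{j\in\mJ}g_j'(\rho_j)F(x_j,v_j,q_j).
\]
We have $F\ge H(q)$ and $F\ge(1-v)H(x)\ge\xi H(x)/x$. So the sublevel sets of $L$ are finite.

Fix a state, and let $s$ be the mean of the next schedule $\sigma$. The hypothesis gives $g_j'(0+)=\infty$. Hence $s_j>0$ whenever $X_j>0$, since otherwise a small move towards $\rho^+$ would improve the objective. Optimality in the direction of $\rho^+$ now gives
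\begin{equation}\label{VI}
\sum_{j:X_j>0}(X_j+K)^\alpha g_j'(s_j)(\rho_j^+-s_j)\le0 .
\end{equation}

Let $A$ be the next arrival vector. The next value $L'$ of $L$ is at most
\[
\tilde L(A)=\sum_{j:X_j>0}g_j'(\rho_j)F(x_j,v_j',q_j-\sigma_j+A_j)+\sum_{j\in\mJ}g_j'(\rho_j)H(K^*+A_j).
\]
Indeed, if $X_j=0$ or $\sigma_j>Q_j$, then $j$ reports by \eqref{states}, and its new value of $F$ is $H(K^*+A_j)$. Otherwise its new value is $F(x_j,v_j',q_j-\sigma_j+A_j)$ if it does not report, and is no larger if it does, by \eqref{Fprops}.

Write $A\wedge R$ for the arrivals truncated at $R$ in each coordinate, and let $p=1/(1+\alpha)$. Proposition \ref{prop:drift}, Lemma \ref{lem:price} and \eqref{VI} give
\[
\bE\tilde L(A\wedge R)-L\le-c\sum_{j\in\mJ}\big(x_j^\alpha+h(z_j)\big)+C_R'\le-c'L^{1-p}+C_R' .
\]
Here empty queues contribute only to the constant, and the last step uses $F\le H(x)+H(z)$. The constants $c,c'>0$ do not depend on $R$.

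It remains to remove the truncation. The quantity $\tilde L(A)^p$ is a weighted $\ell^{1+\alpha}$ norm, with bounded weights, of the numbers
\[
x_j,\qquad \big(x_j+(q_j-\sigma_j+A_j-x_j)/v_j'\big)_+,\qquad K^*+A_j .
\]
By \eqref{vbounds}, it is Lipschitz in $A$, with a constant $C$ that does not depend on the state or on $\sigma$. By concavity of $r\mapsto r^p$,
\begin{align*}
\bE(L')^p-L^p&\le pL^{p-1}\big(\bE\tilde L(A\wedge R)-L\big)+C\,\bE\|A-A\wedge R\|_1\\
&\le-pc'+pC_R'L^{p-1}+C\,\bE\|A-A\wedge R\|_1 .
\end{align*}
Fix $R$ so that the last term is below $pc'/3$. Then the drift of $L^p$ is bounded above, and it is below $-pc'/3$ outside a finite set. Foster's criterion completes the proof.
\end{proof}

\section{Proof of Instability}\label{sec:inst}
We show that service moves round the ring, using $u^1,u^2,\dots$ in turn for geometrically growing periods. While $u^k$ is used, queues $k$ and $k+1$ are drained and queue $k-1$ is kept nearly empty. Each queue is therefore left with a small report, and it stays unnoticed while it fills. The schedule $\mathbf 1$, which would stabilize the network, is never used.

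We may assume $\beta>0$, and we put $\gamma=\alpha/\beta>1$. In this section, constants $C$ depend only on the network, the arrival rate and the policy. Let $\pi(u)$ be the probability that the policy chooses schedule $u$ in the current state.

\begin{lemma}\label{lem:exchange}
Let $u\in\mS_n$, and suppose that $u_i<u_i^k$ for some queue $i$ with $X_i>0$. Let $\bar X=\max\{X_j:u_j>u_j^k\}$, with $\max\emptyset=0$. Then $\pi(u)\le C(\bar X/X_i)^\gamma$.
\end{lemma}

\begin{proof}
Suppose $\pi(u)>0$. Moving a little probability from $u$ to $u^k$ cannot increase the objective. Every queue that loses service has $s_j\ge\pi(u)$, and every rate is at most $2$. Hence
\[
(X_i+K)^\alpha g_i'(2)\le2\sum_{j:\,u_j>u_j^k,\;X_j>0}(X_j+K)^\alpha g_j'(\pi(u))\le C\bar X^\alpha\pi(u)^{-\beta}.\qedhere
\]
\end{proof}

\begin{proposition}[Escape]\label{prop:escape}
Under the hypotheses of Theorem \ref{thm:unstable}, starting from the empty state, $\|Q(t)\|_1\to\infty$ with positive probability.
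\end{proposition}

\begin{proof}
Recall that $n=2m+1$. As $\lambda<2<\lambda m$, there is $\mu>1$ with $\lambda\sum_{i=0}^{m-1}\mu^{-2i}=2$. Let $N$ be a large integer and put $t_k=N\mu^k$ for $k\in\bZ$. Then
\begin{equation}\label{geom}
(2-\lambda)(t_k-t_{k-2})=\lambda(t_{k-2}-t_{k-2m}).
\end{equation}
Fix $\eta>0$ with $1+3\eta\le(1-\eta)\mu$, and $\delta\in(0,2/3)$ with $(1-\delta)\gamma>1$. Let $\ell_k=\lceil(\log t_{k+1})^2\rceil$.

\medskip\noindent\emph{Phases.}
We shift the clock so that the construction begins at time $N$. Put $T_k=t_k$ for $k\le0$. For $k\ge1$, let $T_k$ be the first time after $T_{k-1}$ at which queue $k+2$ reports. \emph{Phase $k$} consists of the slots $T_{k-1}+1,\dots,T_k$. For each integer $j\ge1$, we compare queue $j$ (modulo $n$) with the path
\[
\hat Q_j(t)=\lambda(t-T_{j-2m})-2(t-T_{j-2})_+ .
\]
For $t\ge T_{j-2}$ this equals $(2-\lambda)(\hat T_j-t)$, where $\hat T_j$ is defined by
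\begin{equation}\label{That}
(2-\lambda)(\hat T_j-T_{j-2})=\lambda(T_{j-2}-T_{j-2m}).
\end{equation}

\medskip\noindent\emph{The starting state.}
At time $N$ we require that queue $0$ is empty and that $Q_j=\lfloor\hat Q_j(N)\rfloor+1$ for $1\le j\le2m$. We also require $X_j\ge Q_j$ for $j=1,2$, and $X_j=1$ for $3\le j\le2m$. Note that $Q_1$ and $Q_2$ are of order $N$.

Such a state can be reached from the empty state in two slots. In the first, $Q_j+2$ jobs arrive at queues $j=1,2$, and one job arrives at each of $3,\dots,2m$. In the second, $u^1$ is used and the remaining jobs arrive at $3,\dots,2m$. These queues cannot report, because the rule is in-band. By Lemma \ref{lem:exchange}, $\pi(u^1)>0$ in the second slot when $N$ is large.

\medskip\noindent\emph{Failures.}
Let $A_j(r,t)$ count the arrivals at queue $j$ in slots $r+1,\dots,t$. Consider the conditions
\begin{equation}\label{arr}
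|A_j(r,t)-\lambda(t-r)|\le t^{2/3},\qquad A_j(r,t)\le\tfrac12(t-r-1)+(\log t)^2 .
\end{equation}
Since $\lambda<1/2$, Chernoff bounds show that they hold for all $j$ and all $N\le r<t$, with probability tending to one as $N\to\infty$.

Call slot $t+1$ of phase $k$ \emph{irregular} if its schedule is neither $u^k$ nor $u^{k+1}$, or if it is $u^{k+1}$ and $X_k(t)>t_k^\delta$. Let $\tau$ be the first time $t$ at which slot $t$ is irregular or \eqref{arr} fails for some $j$ and $r$.

Suppose that $N\le r\le t<\tau$ and $t\le t_{k+1}$, and that queue $j$ is offered service in all but $d$ of the slots $r+1,\dots,t$. Iterating \eqref{lindley} and using the second bound in \eqref{arr} gives
\begin{equation}\label{drain}
Q_j(t)\le\big[Q_j(r)-\tfrac12(t-r)\big]_++\ell_k+d .
\end{equation}

\medskip\noindent\emph{Induction.}
Let $\eta_k=C_1\sum_{i=1}^kt_i^{-1/3}$, with $C_1$ chosen below, and take $N$ so large that every $\eta_k\le\eta$. We claim that each phase $k$ completed before $\tau$ has the following properties.
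\begin{enumerate}
\item[(a)] The ratio $(T_k-T_{k-2})/(t_k-t_{k-2})$ is within $\eta_k$ of $1$.
\item[(b)] The schedule $u^{k+1}$ is used in at most $\ell_k$ of its slots.
\item[(c)] At time $T_k$, both $Q_k$ and $X_k$ are at most $2t_k^\delta$.
\item[(d)] At time $T_k$, both $Q_{k-1}$ and $X_{k-1}$ are at most $2\ell_k$.
\end{enumerate}
Assume these for the phases before $k$, and write $\ell=\ell_k$. By \eqref{geom} and \eqref{That}, for $j=k,k+1$ the ratio $(\hat T_j-T_{j-2})/(t_j-t_{j-2})$ is a weighted average of earlier ratios in (a), where those with index at most $0$ equal $1$. So it is within $\eta_{k-1}$ of $1$. Summing increments gives
\begin{equation}\label{times}
|T_i-t_i|\le\eta t_i\quad(i<k),\qquad|\hat T_j-t_j|\le\eta t_j\quad(j=k,k+1).
\end{equation}
In Steps 1 to 4 we consider times $t<\tau$ with $T_{k-1}\le t\le\min\{T_k,(1+2\eta)t_k\}$.

\medskip\noindent\emph{Step 1: small reports.}
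Let $k+2\le j\le k+2m-1$. By (d) or the starting state, queue $j$ had a report of at most $2\ell$ at time $\max\{T_{j-2m},N\}$. It has not been served since, except for queue $k+2$ in the present phase, which does not report before $T_k$. An unserved queue can report only from the empty state, and by \eqref{arr} it then reports at most $\ell$. So all these queues have $X_j(t)\le2\ell$ for $t<T_k$.

Each use of $u^{k+1}$ offers two units to queue $k+2$, so timeliness gives (b). Thus queue $k-1$ misses service in at most $\ell$ slots. By (c) and \eqref{drain}, $Q_{k-1}(t)$ and $X_{k-1}(t)$ are at most $3t_k^\delta$.

\medskip\noindent\emph{Step 2: large queues.}
For $j=k,k+1,k+2$, we claim that
\begin{equation}\label{approx}
|Q_j(t)-\hat Q_j(t)_+|\le Ct_k^{2/3}.
\end{equation}
At time $\max\{T_{j-2m},N\}$ the difference is at most $2\ell$. From then on, by (b), the cumulative service offered to $j$ is within $3\ell$ of service at rate $2$ beginning at $T_{j-2}$. The arrivals obey \eqref{arr}. The claim follows because the reflection in \eqref{lindley} is Lipschitz in the supremum norm.

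By \eqref{times} and \eqref{approx}, queue $k+2$ is non-empty, and $Q_{k+1}(t)\ge\eta t_k$. Queues $k$ and $k+1$ have been offered service in every slot since their latest reports, or since time $N$. So \eqref{drain} gives
\begin{equation}\label{seen}
X_j(t)\ge Q_j(t)-\ell,\qquad j=k,k+1 .
\end{equation}

\medskip\noindent\emph{Step 3: the end of the phase.}
The rule is in-band and queue $k+2$ is non-empty, so the last slot of the phase uses $u^{k+1}$. If that slot is before $\tau$, then $X_k(T_k-1)\le t_k^\delta$. Now \eqref{seen} and \eqref{drain} give (c), and \eqref{approx} gives $T_k\ge\hat T_k-Ct_k^{2/3}$.

Conversely, suppose the phase is still running at time $r=\lceil\hat T_k\rceil$. Queues $k-1$ and $k$ then hold at most $Ct_k^{2/3}$ jobs. When both are empty, $\pi(u^k)=0$, by Lemma \ref{lem:exchange} with $u^{k+1}$ as the comparison schedule and $i=k+2$. So every use of $u^k$ removes a job from one of them. By (b) and \eqref{arr},
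\[
t-r-\ell\le Ct_k^{2/3}+2\lambda(t-r).
\]
As $2\lambda<1$, we get $t\le\hat T_k+Ct_k^{2/3}$. Hence the phase ends before $(1+2\eta)t_k$ unless $\tau$ intervenes, and $|T_k-\hat T_k|\le Ct_k^{2/3}$. This constant does not depend on $C_1$, so (a) holds for a suitable $C_1$.

By \eqref{times}, the phase has at least $\eta t_{k-1}$ slots. Queue $k-1$ starts it with at most $2t_k^\delta$ jobs and is offered service in all but $\ell$ slots. By \eqref{arr}, it must be empty at some time in the phase, and its report is then zero. Applying \eqref{drain} from that time gives (d). This completes the induction.

\medskip\noindent\emph{Step 4: irregular slots are unlikely.}
Let $t<T_k$. A schedule $u\notin\{u^k,u^{k+1}\}$ has $u_{k+1}<2$, and it exceeds $u^k$ only at queues other than $k$ and $k+1$. Lemma \ref{lem:exchange} and Steps 1 and 2 give $\pi(u)\le Ct_k^{-(1-\delta)\gamma}$. The same lemma with $i=k$ gives
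\[
\pi(u^{k+1})\le C\big(\ell/X_k(t)\big)^\gamma\qquad\text{when }X_k(t)>0 .
\]

We bound the time that $X_k$ spends in $(x,2x]$, for $x\ge t_k^\delta\ge\ell$. Suppose $X_k(r)\le2x$. Then $Q_k(r)\le3x$ by \eqref{seen}. By \eqref{drain}, $Q_k\le4x$ afterwards, and $Q_k\le\ell$ from time $r+6x$ onwards. The report in force at that time is at most $4x$, so it is replaced within $4x$ slots. Hence $X_k$ spends at most $12x$ slots of the phase in $(x,2x]$.

We sum over $x=2^it_k^\delta$, $i\ge0$. Along every path, the conditional probabilities that slot $t+1$ is irregular, summed over the times $T_{k-1}\le t<\min\{T_k,\tau\}$, total at most
\[
Ct_k^{1-(1-\delta)\gamma}+C\ell_k^\gamma\,t_k^{-\delta(\gamma-1)}.
\]
The sum of this over $k\ge1$ bounds the probability that $\tau$ is finite and slot $\tau$ is irregular. It tends to zero as $N\to\infty$.

So $\tau=\infty$ with positive probability when $N$ is large. On that event every phase ends, and $\|Q(t)\|_1\ge\eta t_k$ throughout phase $k$.
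\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
Let $p_0>0$ be the probability in Proposition \ref{prop:escape}, and let $R$ be a positive integer. If $\|Q(t)\|_1\le R$, then $R$ slots without arrivals empty the network, by Remark \ref{rem:idle}. At every such time, the conditional probability that $\|Q\|_1\to\infty$ is therefore at least $p_0e^{-n\lambda R}$. By L\'evy's zero-one law, there are almost surely only finitely many such times.
\end{proof}

\section{Proportional Fairness}\label{sec:pf}
When $\alpha=1$ we have $B(x,z)=(z_+-x)^2/2$, and the argument of Section \ref{sec:lya} can be carried out with explicit constants.

\begin{proof}[Proof of Theorem \ref{thm:pf}(i)]
Let $\rho=\bar a/\sqrt\lambda$. Consider one queue with $X>0$, and put
\[
d=\frac{\theta}{2\lfloor\theta X\rfloor},\qquad v=1-\frac\theta2+dY,\qquad V=F(X,v,Q).
\]
Then $1/d\le2X$, $1/v\le2K$ and $v+d\le1$. Let $x=X+K$ and $z=X+(Q-X)/v$. Let $\sigma\in\{0,1\}$ be the offered service, with mean $s>0$, and let $A$ be the arrivals. Primes denote values after the slot, and $\tilde z=z+(Q'-Q)/v$.

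For $0\le\kappa\le1$ we have $B(X,X+\kappa(\tilde z-X))\ge\kappa^2B(X,\tilde z)$. So \eqref{Fprops} gives
\[
F(X,v,Q')-F(X,v+d,Q')\ge B(X,\tilde z)\int_v^{v+d}\frac{v^2}{r^2}\,dr=\frac{B(X,\tilde z)}{1/d+1/v}\ge\frac{(\tilde z_+-X)^2}{4x}.
\]
With $y=\rho/s-1$, the last expression is at least $y(\tilde z_+-X)-xy^2$. A report does not increase $V$, and $Q'-Q=A-\sigma+\sigma\bI[Q=0]$. Using convexity in $Q$ as before,
\[
V'-V\le\tilde z_+A-\tilde z_+\sigma\Big(\frac\rho s-\bI[Q=0]\Big)+\sigma y(X+xy).
\]

The first term has mean at most $\bar az_++2K\,\bE A^2$. The second, with its sign, has mean at most $-\rho z_++2K\rho$. For $Q>0$ this follows from $\tilde z_+\ge z_+-2K$. For $Q=0$ it follows from $z\le0$ and $\tilde z_+\le2KA$. The third has mean $x\rho y+K(s-\rho)$. Therefore
\begin{equation}\label{pfdrift}
\frac{\bE V'-V}{\rho}\le-(1-\sqrt\lambda)z_++x\Big(\frac\rho s-1\Big)+K\Big(1+\frac{2\,\bE A^2+s}{\bar a}\Big).
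\end{equation}
For a queue with $X=0$ we put $V=0$. Then $V'=A^2/2$, and \eqref{pfdrift} holds with the first two terms omitted and $s$ replaced by $0$.

Since $\bar a/\lambda\in\coS$, optimality in \eqref{policy} gives $\sum_jx_j\rho_j/s_j\le\sqrt\lambda\sum_jx_j$, where the sums are over queues with $X_j>0$. So the drift of $\sum_jV_j/\rho_j$ is at most
\[
-(1-\sqrt\lambda)\sum_{j:X_j>0}\big(x_j+(z_j)_+\big)+K\sum_{j\in\mJ}\Big(1+\frac{2\,\bE a_j(1)^2+s_j\bI[X_j>0]}{\bar a_j}\Big).
\]
Both $X_j$ and $Q_j$ are at most $x_j+(z_j)_+$, so Foster's criterion gives positive recurrence.

While a report $X_j>0$ is in force, at most $\theta X_j$ units of service are offered, and the first $X_j$ of them remove jobs. Hence the long-run average of $\bE[s_j\bI[X_j>0]]$ is at most $\theta\bar a_j\le2\bar a_j$. Summing the drift over time, and using $1-\sqrt\lambda\ge(1-\lambda)/2$, gives the stated bound.
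\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pf}(ii)]
Choose constants with
\[
2/\lambda<\theta'<\theta''<\theta,\qquad 1<\Lambda<\lambda\theta'/2,\qquad 0<\epsilon<1-1/\Lambda .
\]
In each slot, each queue independently receives a batch of $b$ jobs with probability $\lambda/(2b)$. The rule makes the reports required by $\theta$-timeliness. In addition, both queues report when a batch arrives at a queue $j$ that has the strictly larger report and has $Y_j\ge\theta'X_j$.

Say that a state has \emph{type $N$} if it is exact, one queue has size $N$, and the other has size between $b$ and $\sqrt N$. Start from such a state, with $Q_1=N$. Until the first report, each slot independently serves queue $2$ with probability $(X_2+K)/(N+X_2+2K)$, and otherwise serves queue $1$. To estimate probabilities, we continue this service pattern for $\theta N$ slots.

The service offered to queue $2$ by time $\theta''N$ is binomial, with mean at most $\theta''(X_2+K)$. By Chebyshev's inequality, we can fix $b$ so that, for every $X_2\ge b$, it reaches $\lfloor\theta X_2\rfloor$ with probability at most $\epsilon/2$. The following events have probability tending to one as $N\to\infty$, uniformly in $X_2$.
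\begin{itemize}
\item The joint report is triggered between times $\theta'N$ and $\theta''N$.
\item Queue $2$ receives at least $\Lambda N+\theta\sqrt N$ jobs by time $\theta'N$.
\item Queue $1$ stays below $\sqrt N$ between times $\theta'N$ and $\theta''N$.
\end{itemize}
The last follows from Hoeffding's inequality, since $\theta'>2$ and queue $1$ is a reflected random walk with bounded steps and drift below $-1/2$.

At the joint report, queue $1$ has just received $b$ jobs. So for large $N$, with probability at least $1-\epsilon$, the first report comes after at least $N$ slots and produces a state of type $N'\ge\Lambda N$. Until then the larger report equals $N$. Given any finite set of states, take $N$ larger than every report in it. Repeating the argument, the mean time to reach that set is at least $(1-\epsilon)^{i+1}\Lambda^iN$ for every $i$. It is therefore infinite.
\end{proof}

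\section{Conclusion}
With exact queue sizes, the curvature of $g$ has no effect on the throughput of MaxWeight-$(\alpha,g)$. When queues report only at service, it separates full throughput from a guarantee that vanishes with the size of the network. Among power utilities, the $\alpha$-fair policy is the least concave one that keeps full throughput.

Some cases are not settled here. At $\beta=\alpha$, the time needed to clear a very small report is random on the scale of the total backlog. Our proof uses the offset to control this, and we do not know whether the offset can be dropped when $\mS\subset\{0,1\}^\mJ$. Theorems \ref{thm:stable} and \ref{thm:unstable} also leave out some utilities that are not powers. Finally, the unstable network uses two service rates, and it would be interesting to know how much throughput MaxWeight loses under piggybacking in an input-queued switch.

\appendix
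\section{Other Lemmas}
\begin{proof}[Proof of Lemma \ref{lem:rect}]
By homogeneity we take $x=1$. If $z<0$, replacing $z$ by $0$ leaves the left side unchanged and does not increase the right side. So let $z\ge0$. The left side is non-positive unless $z\ne1$ and $w=1+r(z-1)$ for some $r\in(0,1)$. Define
\[
\phi_z(r)=\frac{h(1+r(z-1))-1}{h(z)-1},\qquad0\le r\le1 ,
\]
together with the limits $\phi_1(r)=r$ and $\phi_\infty(r)=r^\alpha$. After dividing by $(z-1)(h(z)-1)>0$, it is enough to find $\xi\in(0,1)$ such that
\[
G(\xi,z):=\xi\int_0^\xi\big(\phi_z(\xi)-\phi_z(r)\big)\,dr-\max_{0\le r\le1}r\big(1-\phi_z(r)\big)\ge0
\]
for all $z\in[0,\infty]$.

Each $\phi_z$ is continuous and increases strictly from $0$ to $1$. The map $z\mapsto\phi_z$ is continuous pointwise, and hence, by monotonicity in $r$, in the supremum norm. So $G$ is continuous on the compact set $[0,1]\times[0,\infty]$. Moreover $G(1,z)>0$, because the area under the strictly decreasing function $1-\phi_z$ exceeds that of any inscribed rectangle. Every $\xi$ close enough to $1$ therefore works.
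\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:price}]
Since $s^\alpha g'(s)$ is non-increasing,
\[
\rho^\alpha g'(\rho)(\rho-s)\le s^\alpha g'(s)(\rho-s),
\]
whichever of $s$ and $\rho$ is larger. So the left side of the lemma is at most $x^\alpha g'(s)(\rho-s)$. Next,
\[
(X+K)^\alpha(\rho^+-s)-x^\alpha(\rho-s)\ge x^\alpha(\rho^+-\rho)-M\big(x^\alpha-(X+K)^\alpha\big).
\]
This is at least $x^\alpha(\rho^+-\rho)/2$ if $K\ge K_0$, and also if $X$ is large. As $g'(s)\ge g'(M)$, the lemma holds in these cases with $c=g'(M)(\rho^+-\rho)/2$.

There remain finitely many values of $X$, in the case where $s^\alpha g'(s)\to\infty$. For each of them, the left side is $O(s^{-\alpha})=o(g'(s))$ as $s\to0$, so the inequality holds for small $s$. For $s$ bounded away from zero both sides are bounded, and we choose $C$ accordingly.
\end{proof}

\end{document}
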